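# Cotype 2 Characterizes When Preconditioned Gradient Methods Are Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers in machine learning update the parameters by multiplying gradients with a preconditioning matrix. On which constraint sets are such methods as good as any algorithm? For sets that are invariant under coordinate sign changes, the known answer is quadratic convexity. In this work, we answer the question for arbitrary convex bodies in $\mathbb R^d$. Let $C$ be the Gaussian cotype-2 constant of the norm dual to the constraint set. We consider the largest ratio, over all gradient sets, between the regret of the best preconditioned method and the minimax regret. For every horizon $T\ge720d^2$, this ratio lies between $\Omega(C/\sqrt{\log 2C})$ and $12C$. Neither bound involves the dimension, so bounded cotype 2 is necessary and sufficient. The upper bound uses one fixed preconditioner, given by a semidefinite program (SDP), and is a form of the Kwapień–Maurey factorization theorem. The lower bound is our main result. It also covers methods that adapt their preconditioner, such as AdaGrad, Adam and Shampoo.

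## 1 Introduction

Preconditioned gradient methods are the standard tools of large-scale learning. Their iterates are linear combinations of past gradients. The matrix coefficients are either fixed in advance or estimated from second moments (McMahan and Streeter, 2010; Duchi et al., 2011; Kingma and Ba, 2015; Gupta et al., 2018). This simplicity can be expensive. On the $\ell_1$ ball with $\ell_\infty$-bounded gradients, gradient descent has regret of order $\sqrt{dT}$, while mirror descent achieves $\sqrt{T\log d}$ (Nemirovski and Yudin, 1983). It is therefore important to know which constraint sets call for a nonlinear update.

Levy and Duchi (2019), and subsequently Cheng, Levy and Duchi, studied this question for *orthosymmetric* sets, which are invariant under changing the sign of any coordinate. They showed that diagonal preconditioning is minimax optimal when the set is *quadratically convex*, meaning that the coordinatewise squares of its points form a convex set. They also proved converses in terms of the distance from quadratic convexity. This criterion requires a distinguished coordinate system. It does not apply to spectral-norm balls of weight matrices, to zonotopes, or to general polytopes. To our knowledge, no necessary and sufficient condition was known for general sets.

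We show that the answer is a classical parameter from the geometry of Banach spaces. Let $K$ be the constraint set, and let $C(K)$ be the Gaussian cotype-2 constant of its dual norm. Let $\rho_T(K)$ be the largest factor, over all gradient sets, by which the best preconditioned method exceeds the minimax regret. For $T\ge 720d^2$ we prove

$$
\frac{c\,C(K)}{\sqrt{\log 2C(K)}}\;\le\;\rho_T(K)\;\le\;12\,C(K),
$$

where $c>0$ is an absolute constant.

The upper bound adapts an argument of Kwapień (1972) and Maurey (1974). The lower bound requires a converse to that argument. Knowing only that $C(K)$ is large, we must construct a gradient set that is hard for every preconditioner and easy for some other algorithm. The construction cannot lose even a factor of $\log d$, because it would then miss the families of sets whose cotype constants grow slowly. We avoid this loss by combining an optimal SDP solution with generic chaining.

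**Contributions.** Our results are the following.

1. We determine the worst-case regret of preconditioned methods, up to an absolute constant, as the value of an SDP. Momentum and adaptation to second moments improve this value by at most a constant factor (Section 3).
2. We show that this value is within $12C(K)$ of the minimax regret for every gradient set. The factor is constant for spectral-norm balls, zonotopes and their products (Section 4).
3. For every $K$, we construct a gradient set on which all preconditioned methods lose a factor $\Omega(C(K)/\sqrt{\log 2C(K)})$. This completes the characterization (Section 5).

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. Logarithms are natural unless a base is shown. The variables $\varepsilon_i$ are independent uniform signs, the $h_i$ are independent standard Gaussians, and $h$ is a standard Gaussian vector. The symbols $c,c_1,c_2$ denote positive absolute constants.

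A *body* is a compact, convex, origin-symmetric subset of $\mathbb R^d$ with nonempty interior. Section 6 removes the symmetry assumption on the constraint set. Given a constraint body $K$, we measure gradients in the dual norm

$$
\|y\|=\max_{x\in K}\langle x,y\rangle .
$$

**Online optimization.** Let $G$ be a second body, the *gradient set*. In round $t\in[T]$, the learner plays $x_t$ and then observes $g_t\in G$. Its regret is

$$
\sum_{t=1}^T\langle g_t,x_t\rangle-\min_{x\in K}\sum_{t=1}^T\langle g_t,x\rangle=\sum_{t=1}^T\langle g_t,x_t\rangle+\Big\|\sum_{t=1}^Tg_t\Big\|.
$$

Convex losses with subgradients in $G$ reduce to this case by linearization. The *minimax regret* $V_T(K,G)$ is the infimum of the worst-case regret over all learners that play in $K$.

**Preconditioned methods.** We call a learner *preconditioned* if it plays

$$
x_t=u_t+\sum_{s<t}A_{t,s}\,g_s. \tag{1}
$$

Here $u_t\in\mathbb R^d$ and $A_{t,s}\in\mathbb R^{d\times d}$ may be arbitrary functions of $K$, $G$, $T$ and the outer products $g_1g_1^\top,\dots,g_{t-1}g_{t-1}^\top$. The iterates are allowed to leave $K$. Let $P_T(K,G)$ be the infimum of the worst-case regret over such learners. The quantity that we study is

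$$
\rho_T(K)=\sup_G\frac{P_T(K,G)}{V_T(K,G)}.
$$

*Remark 2.1.* Equation (1) includes gradient descent with any step-size schedule, momentum, and decoupled weight decay. It also includes the unprojected forms of diagonal and full-matrix AdaGrad, Adam and Shampoo. It excludes updates that apply a nonlinear map to a sum of gradients, such as exponential weights. We consider projections in Section 6.

**Cotype.** The *Gaussian cotype-2 constant* $C(K)$ is the smallest $C$ such that

$$
\Big(\sum_i\|y_i\|^2\Big)^{1/2}\le C\;\mathbb E\Big\|\sum_ih_iy_i\Big\| \tag{2}
$$

for every finite family $y_i\in\mathbb R^d$. An invertible linear change of variables does not change $C(K)$.

## 3 The regret of preconditioned methods

In this section, we reduce the performance of all methods of the form (1) to one SDP.

### 3.1 Fixed preconditioners

**The SDP.** Consider the quadratic forms that dominate the squared dual norm:

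$$
\mathcal M=\{M=M^\top:\ y^\top My\ge\|y\|^2\ \ \forall y\}=\{M:\ M\succeq xx^\top\ \ \forall x\in K\}.
$$

Equivalently, $M\succ0$ and $K\subseteq\{x:x^\top M^{-1}x\le1\}$. Define

$$
\gamma(K,G)^2=\min_{M\in\mathcal M}\ \max_{g\in G}\ g^\top Mg. \tag{3}
$$

This is a finite SDP when $K$ and $G$ are polytopes. We write $\gamma$ when the sets are clear.

Let $M$ solve (3), let $S_t=\sum_{s\le t}g_s$, and play $x_t=-\eta MS_{t-1}$. Since $\|S_T\|\le\frac1{2\eta}+\frac\eta2S_T^\top MS_T$, the regret is

$$
\frac\eta2\sum_tg_t^\top Mg_t-\frac\eta2S_T^\top MS_T+\|S_T\|\;\le\;\frac{\eta T\gamma^2}2+\frac1{2\eta}. \tag{4}
$$

For $\eta=1/(\gamma\sqrt T)$, the right side is $\gamma\sqrt T$.

**The dual program.** For $\Sigma\succeq0$, let

$$
\mathrm{SDP}(\Sigma)=\inf_{M\in\mathcal M}\operatorname{tr}(M\Sigma).
$$

By the minimax theorem,

$$
\gamma(K,G)^2=\max\big\{\mathrm{SDP}(\Sigma):\ \Sigma\in\operatorname{conv}\{gg^\top:g\in G\}\big\}. \tag{5}
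$$

A dual solution is thus a distribution of hard gradients. We show in Appendix A.2 that few gradients suffice.

**Lemma 3.1.** *There are $N=18d$ vectors $z_1,\dots,z_N\in G$, with repetitions allowed, that span $\mathbb R^d$ and satisfy $\mathrm{SDP}(\sum_iz_iz_i^\top)\ge d\gamma^2$.*

### 3.2 Adaptive preconditioners

Suppose that the adversary presents copies of these vectors and chooses only their signs. The outer products do not depend on the signs, so the loss of any method (1) is a quadratic polynomial in the signs. A regret bound therefore yields a quadratic upper bound for a norm on the Boolean cube. In Appendix A.3, we turn this upper bound into a feasible point of the SDP.

**Theorem 3.2.** *For all bodies $K,G\subset\mathbb R^d$ and all $T\ge720d^2$,*

$$
\tfrac1{60}\,\gamma(K,G)\sqrt T\;\le\;P_T(K,G)\;\le\;\gamma(K,G)\sqrt T .
$$

*Remark 3.3.* Adaptive methods remain useful when $G$ is unknown or the observed sequence is easy. Theorem 3.2 concerns the worst case over a known gradient set.

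## 4 Sufficiency and relations to existing criteria

We now compare the SDP with the minimax regret. The cotype constant is exactly the gap between the SDP and a Gaussian average. This is a standard reformulation through Pietsch factorization (see Pisier, 1986), and Appendix A.4 contains a proof.

**Lemma 4.1.** *For $\Sigma\succ0$, the infimum defining $\mathrm{SDP}(\Sigma)$ is attained, and*

$$
C(K)=\sup_{\Sigma\succ0}\frac{\sqrt{\mathrm{SDP}(\Sigma)}}{\mathbb E\|\Sigma^{1/2}h\|}.
$$

*Moreover, $\sqrt{\pi/2}\le C(K)\le\sqrt{\pi d/2}$.*

Let

$$
\mathrm{Rad}_T=\max_{z_1,\dots,z_T\in G}\ \mathbb E\Big\|\sum_t\varepsilon_tz_t\Big\|.
$$

Every learner has expected loss zero against the gradients $\varepsilon_tz_t$, so $V_T\ge\mathrm{Rad}_T$. Repeating each vector from Lemma 3.1 makes the random sum nearly Gaussian, and Lemma 4.1 then applies. This is the Kwapień–Maurey argument at a finite horizon (Appendix A.5).

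**Theorem 4.2.** *For all bodies $K,G\subset\mathbb R^d$ and all $T\ge720d^2$,*

$$
V_T(K,G)\ \ge\ \mathrm{Rad}_T\ \ge\ \frac{\gamma(K,G)\sqrt T}{12\,C(K)}.
$$

**Quadratically convex sets.** Let $K$ be orthosymmetric and quadratically convex. Take vectors $y_l$ with $\sum_l\|y_l\|^2=1$, and choose $x_l\in K$ with $\langle x_l,y_l\rangle=\|y_l\|$. The vector $\bar x$ with coordinates $\bar x_i=(\sum_l\|y_l\|^2x_{li}^2)^{1/2}$ lies in $K$. By Cauchy–Schwarz and orthosymmetry,

$$
1=\sum_l\|y_l\|\langle x_l,y_l\rangle\le\sum_i\bar x_i\Big(\sum_ly_{li}^2\Big)^{1/2}=\sqrt{\tfrac\pi2}\;\mathbb E\sum_i\bar x_i\Big|\sum_lh_ly_{li}\Big|\le\sqrt{\tfrac\pi2}\;\mathbb E\Big\|\sum_lh_ly_l\Big\|.
$$

Hence $C(K)=\sqrt{\pi/2}$ for the sets in the positive results of Levy and Duchi. For the cube, this is the computation behind the little Grothendieck inequality and the $\pi/2$ theorem for SDP relaxations (Grothendieck, 1953; Nesterov, 1998).

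**Sets without coordinate symmetry.** The Schatten $q$-norms with $1\le q\le2$ have cotype 2 with an absolute constant (Tomczak-Jaegermann, 1974). Thus $C(K)=O(1)$ for the spectral-norm ball and for all Schatten $p$-balls with $p\ge2$.

The dual norm of $K_1\times K_2$ is the sum of the two dual norms, so Minkowski's inequality gives $C(K_1\times K_2)\le\max\{C(K_1),C(K_2)\}$. Passing to a linear image of $K$ restricts the dual norm to a subspace, which cannot increase $C$. A fixed preconditioner is therefore optimal up to a constant on every zonotope, and on every product of spectral-norm balls, whatever the gradient set.

## 5 Necessity of cotype 2

Fix a body $K$ and write $C=C(K)$. By Lemma 4.1, some covariance matrix has a large SDP value and a small Gaussian average. We build a gradient set that supports this covariance, and on which even adaptively chosen random sums stay small.

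**Normalization.** Choose $\Sigma\succ0$ with $\mathbb E\|\Sigma^{1/2}h\|=1$ and $\mathrm{SDP}(\Sigma)\ge C^2/4$. For invertible $L$, replacing $(K,G)$ by $(L^\top K,L^{-1}G)$ preserves $C$, $\gamma$ and $V_T$. We may therefore assume that $\Sigma=I$, and that an optimal matrix for $\mathrm{SDP}(I)$ is $\operatorname{diag}(a_1^2,\dots,a_d^2)$ with $a_1\ge\dots\ge a_d>0$. Then

$$
\mathbb E\|h\|=1,\qquad \frac{C^2}4\le\mathrm{SDP}(I)=\sum_ia_i^2\le C^2,\qquad K\subseteq\Big\{x:\sum_i\frac{x_i^2}{a_i^2}\le1\Big\}. \tag{6}
$$

**Blocks.** Set

$$
k=\lceil2\log_2C\rceil,\qquad B=2^k,\qquad\lambda=2\sqrt{\log B}.
$$

We have $B\ge2$ and $C^2\le B\le2C^2$. For $r\ge1$, block $r$ consists of the coordinates $i\in[d]$ with $B^{r-1}\le i<B^r$. We use only the nonempty blocks. Let $E_r$ be the coordinate subspace of block $r$, let $\Pi_r$ be the orthogonal projection onto it, and let $D_r=\dim E_r\le B^r$.

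**Nets.** We use the majorizing measure theorem in the following form.

**Theorem 5.1** (Talagrand, 1987, 2014). *There is an absolute constant $\Gamma$ with the following property. If a body $K$ satisfies $\mathbb E\max_{x\in K}\langle x,h\rangle=1$, then there are sets $\mathcal N_0=\{0\},\mathcal N_1,\mathcal N_2,\dots$ that contain $0$, have sizes $|\mathcal N_s|\le2^{2^s}$, and satisfy*

$$
\sum_{s\ge0}2^{s/2}\operatorname{dist}(x,\mathcal N_s)\le\Gamma\qquad\text{for all }x\in K,
$$

*where the distance is Euclidean.*

The usual statement does not require $0\in\mathcal N_s$. To obtain it, shift the index by one and add the origin to each set. This changes only $\Gamma$, because $|x|\le\sqrt{\pi/2}$ on $K$.

We assign to block $r$ the levels $s_r\le s\le kr$, where $s_r=k\max\{r-2,0\}$. For these levels, let $\mathcal A_{r,s}$ be the set of unit vectors obtained by normalizing the nonzero vectors

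$$
\Pi_r(p-p'),\qquad p\in\mathcal N_s,\quad p'\in\mathcal N_{s-1},
$$

with the convention $\mathcal N_{-1}=\{0\}$. Then $|\mathcal A_{r,s}|\le4^{2^s}$ and $2^s\ge D_r/B^2$.

**Bases.** In each block we choose a basis in which all these directions are nearly flat. The next lemma, proved in Appendix A.6, is a truncation argument of the kind used for Kashin representations (Lyubarskii and Vershynin, 2010).

**Lemma 5.2.** *There is an absolute constant $c_1\ge1$ such that, for every block $r$, some linear isometry $U_r:\mathbb R^{D_r}\to E_r$ has the following property. For all $s_r\le s\le kr$ and $\theta\in\mathcal A_{r,s}$,*

$$
\sqrt{D_r}\,U_r^\top\theta=b_\theta+e_\theta,\qquad|b_\theta|_\infty\le\lambda,\qquad|e_\theta|\le c_12^{s/2}.
$$

**The gradient set.** We take a product of rotated and scaled $\ell_1$ balls:

$$
G^\star=\Big\{\sum_r\sqrt{D_r}\,U_rv_r:\ v_r\in\mathbb R^{D_r},\ |v_r|_1\le1\text{ for all }r\Big\}. \tag{7}
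$$

Draw the $v_r$ independently and uniformly from the signed standard basis vectors. The resulting gradient has covariance $I$, so (5) and (6) give $\gamma(K,G^\star)\ge C/2$.

To bound the minimax regret, we treat three ranges of levels in each block. The ellipsoid in (6) pays for the levels below $s_r$, the dimension of the block pays for those above $kr$, and Lemma 5.2 handles the rest. Each level is assigned to at most three blocks, so the number of blocks does not enter the bound. Appendix A.7 gives the details.

**Theorem 5.3.** *For every body $K$ there is a body $G^\star$ such that, for all $T\ge1$,*

$$
\gamma(K,G^\star)\ge\tfrac12C(K)\qquad\text{and}\qquad V_T(K,G^\star)\le c_2\sqrt{T\log2C(K)}.
$$

Combining Theorems 3.2, 4.2 and 5.3 gives the characterization.

**Theorem 5.4.** *For every body $K\subset\mathbb R^d$ and every $T\ge720d^2$,*

$$
\frac{C(K)}{120\,c_2\sqrt{\log2C(K)}}\;\le\;\rho_T(K)\;\le\;12\,C(K).
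$$

*In particular, consider any family of bodies, of any dimensions, at such horizons. Preconditioned methods are minimax optimal up to a common constant for all gradient sets if and only if $C(K)$ is bounded on the family.*

*Remark 5.5.* To prove that preconditioned methods are suboptimal on a set, it now suffices to evaluate (2) on one family of vectors. For the nuclear-norm ball of $n\times n$ matrices, the $n^2$ matrix units give $C(K)\ge\sqrt n/2$. Every method of the form (1) therefore loses $\Omega(\sqrt{n/\log n})$ on some gradient set.

## 6 Extensions and discussion

**Projections.** Given $A\succ0$, projected gradient descent starts at $x_1=0$ and plays

$$
x_{t+1}=\arg\min_{x\in K}\ \langle g_t,x\rangle+\tfrac12(x-x_t)^\top A^{-1}(x-x_t). \tag{8}
$$

With $A=\eta M$, the standard analysis (Zinkevich, 2003) gives the bound in (4). The positive result can thus be achieved with iterates in $K$. Proposition 6.1(a) below shows that projection does not improve the worst-case rate of a fixed preconditioner.

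**Stochastic optimization.** Suppose that the learner receives $T$ independent samples of a random convex function on $\mathbb R^d$ with subgradients in $G$. Excess risk is measured against the best point in $K$. Averaging the iterates of (8) with $A=\eta M$ gives expected excess risk at most $\gamma/\sqrt T$. Averaging an optimal online learner gives at most $V_T/T$. We prove the corresponding lower bounds in Appendix A.8.

**Proposition 6.1.** *Let $K,G$ be bodies, and let $\kappa>0$ satisfy $\{g:\|g\|\le\kappa\}\subseteq G$. Let $A\succ0$ and $T\ge2$.*

*(a) The worst-case regret of (8) is at least $\min\{\gamma\sqrt T/4,\ \kappa T/6\}$.*

*(b) Let $x_1=0$ and $x_{t+1}=x_t-Ag_t$, where $g_t$ is a stochastic subgradient. The worst-case excess risk of $\frac1T\sum_{t\le T}x_t$ is at least $\min\{\gamma/(4\sqrt T),\ \kappa/6\}$.*

*(c) If $T\ge720d^2$, every estimator with values in $K$ has worst-case expected excess risk at least $\gamma/(96\,C(K)\sqrt T)$.*

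For each fixed $G$, the first term of each minimum is the smaller one once $T$ is large. As $T\to\infty$, cotype 2 therefore also characterizes the optimality of projected gradient descent and of averaged stochastic gradient descent, each with a fixed preconditioner.

**Asymmetric constraint sets.** Let $K$ be compact and convex with nonempty interior, translated to contain $0$. Define $\|\cdot\|$, $\gamma$ and $C$ using the body $(K-K)/2$. The support function $H$ of $K$ satisfies $H(y)+H(-y)=2\|y\|$ and $0\le H\le2\|\cdot\|$. The lower bounds in Theorems 3.2 and 4.2 average over a gradient sequence and its negative, so they are unchanged. The upper bounds in (4) and Lemma A.1 go through with $H(-\,\cdot)$ in place of the norm, at the cost of a factor of 2. Hence Theorem 5.4 holds for $K$, with each constant changed by at most this factor.

**Limitations.** The two sides of Theorem 5.4 differ by $O(\sqrt{\log2C(K)})$, and we do not know whether this factor can be removed. We require a horizon of order $d^2$. Our lower bounds do not cover methods that combine adaptive preconditioners with projections. Finally, the results concern regret and risk. We do not claim that the optimal preconditioner is structured, or that the learner for $G^\star$ is efficient.

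## 7 Related work

Quadratic convexity goes back to the study of linear estimators in the Gaussian sequence model (Donoho et al., 1990). The works closest to ours are Levy and Duchi (2019) and its extension by Cheng, Levy and Duchi. For orthosymmetric sets, they give information that we do not, including diagonal preconditioners and bounds at shorter horizons. Testing a linear update on constant and cancelling gradient sequences, as we do in Appendices A.3 and A.8, also appears in their lower bounds. Our results remove orthosymmetry and allow the preconditioner to depend arbitrarily on second moments.

Kwapień (1972) and Maurey (1974) showed that operators from type-2 spaces to cotype-2 spaces factor through a Hilbert space. The quantity $\gamma$ is the corresponding factorization norm. Theorem 5.3 is a converse to this theorem for a fixed target space, and we are not aware of an earlier dimension-free converse of this kind.

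Minimax regret is governed by martingale inequalities (Rakhlin et al., 2015), and mirror descent with a suitable regularizer is nearly optimal in great generality (Srebro et al., 2011; Gatmiry et al., 2025). We determine the constraint sets on which a quadratic regularizer always suffices. A separate line of work bounds regret in terms of the observed sequence (McMahan and Streeter, 2010; Foster et al., 2017), including on the spectral-norm ball (Jiang et al., 2026).

## 8 Conclusion

We have shown that the cotype-2 constant of the dual norm determines the worst-case cost of using a preconditioned gradient method, up to a factor of $O(\sqrt{\log 2C(K)})$. When this constant is bounded, one fixed preconditioner is optimal for each gradient set. When it is large, some gradient set defeats every method of the form (1). Removing the logarithmic factor and understanding short horizons are natural next steps.

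## A Deferred background and proofs

### A.1 Additional background

We rely on four published results in addition to Theorem 5.1.

1. **Sparsification** (Batson et al., 2012). For any finite family $v_i\in\mathbb R^n$ there are weights $\omega_i\ge0$, at most $4n$ of them nonzero, such that $\sum v_iv_i^\top\preceq\sum\omega_iv_iv_i^\top\preceq9\sum v_iv_i^\top$.
2. **Tusnády's coupling** (Bretagnolle and Massart, 1989). The variable $\xi=m^{-1/2}\sum_{j\le m}\varepsilon_j$ can be coupled with a standard Gaussian $h_1$ so that $|\xi-h_1|\le(2+h_1^2/4)/\sqrt m$. In particular, $(\mathbb E(\xi-h_1)^2)^{1/2}\le2.5/\sqrt m$.
3. **Concentration on the sphere** (Ball, 1997; Vershynin, 2018). Let $y$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$. Then $\Pr(|y_1|>u)\le2e^{-u^2/2}$. For every 1-Lipschitz function $F$, we also have $\Pr(F(y)>\mathbb EF(y)+u)\le2e^{-cu^2}$.
4. **Martingale tails** (Pinelis, 1994). If $Y$ is a sum of $T$ martingale differences in a Euclidean space, each of norm at most 1, then $\Pr(|Y|>u\sqrt T)\le2e^{-u^2/2}$.

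### A.2 Proof of Lemma 3.1

*Proof.* Let $\Sigma=\sum_i\mu_ig_ig_i^\top$ attain (5), where $\mu$ is a finite probability vector and $g_i\in G$. Apply fact 1 to the vectors $\sqrt{\mu_i}\,(g_i,1)\in\mathbb R^{d+1}$, and set $w_i=\omega_i\mu_i$. At most $4(d+1)\le8d$ of the $w_i$ are nonzero. The upper-left block gives $\sum_iw_ig_ig_i^\top\succeq\Sigma$, and the last diagonal entry gives $\sum_iw_i\le9$.

List each $g_i$ exactly $\lceil dw_i\rceil$ times. This list has at most $17d$ vectors, and the sum of their outer products dominates $d\Sigma$. Append $d$ vectors of $G$ that span $\mathbb R^d$, and pad with zeros to length $18d$. The claim follows because $\mathrm{SDP}$ is monotone and positively homogeneous. ∎

### A.3 Proof of Theorem 3.2

*Proof.* The upper bound is (4). For the lower bound, take $z_1,\dots,z_N$ from Lemma 3.1, and let $Z$ be the $d\times N$ matrix with these columns. Let $m=\lfloor T/N\rfloor$. Since $T\ge720d^2$,

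$$
m\ge40d\ge2N,\qquad md\ge T/36. \tag{9}
$$

Fix a preconditioned method with finite worst-case regret $R$. We have $R\ge\mathrm{Rad}_T>0$.

**A quadratic bound on the cube.** Index the first $Nm$ rounds by $(i,j)\in[N]\times[m]$. For a sign vector $\sigma$, present $\sigma_{ij}z_i$ in round $(i,j)$, and present zero in the remaining rounds. The coefficients in (1) do not depend on $\sigma$. The learner's total loss is therefore a linear form in $\sigma$ minus a quadratic form $q(\sigma)$. The form $q$ has no squared terms, because (1) uses only $s<t$. Averaging the regret bounds for $\sigma$ and $-\sigma$ gives

$$
\Big\|\sum_{i,j}\sigma_{ij}z_i\Big\|\le R+q(\sigma). \tag{10}
$$

The left side is convex and the right side is multilinear. Independent randomized rounding therefore extends (10) to all $\sigma\in[-1,1]^{N\times m}$.

**Averaging within each group.** There is a vector in $[-1,1]^m$ with sum zero and squared length $m-1$. For odd $m$, take balanced signs and one zero. For even $m$, take balanced signs scaled by $\sqrt{1-1/m}$. Let $\tau_1,\dots,\tau_N$ be independent uniformly random permutations of this vector. Then

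$$
\sum_j\tau_{ij}=0,\qquad\mathbb E\tau_{ij}=0,\qquad\mathbb E\tau_{ij}\tau_{ij'}=-1/m\quad(j\ne j').
$$

Let $Q$ be the symmetric $N\times N$ matrix such that $\zeta^\top Q\zeta$ is the value of $q$ at $\sigma_{ij}=\zeta_i/2$. The entry $Q_{ii}$ is one quarter of the sum of the coefficients of $q$ within group $i$. Hence $\mathbb E\,q(\tau/2)=-\operatorname{tr}(Q)/m$. Substitute $\sigma_{ij}=(\zeta_i+\tau_{ij})/2$ in (10) and take expectations:

$$
F(\zeta):=\frac m2\|Z\zeta\|\le R+\zeta^\top Q\zeta-\frac{\operatorname{tr}Q}m\qquad\text{for all }\zeta\in[-1,1]^N.
$$

Taking $\zeta=0$ gives $\operatorname{tr}Q\le mR$. Averaging over uniform signs $\zeta$ gives $0\le R+(1-1/m)\operatorname{tr}Q$, so $-\operatorname{tr}(Q)/m\le R/(m-1)\le R$. Thus

$$
F(\zeta)\le2R+\zeta^\top Q\zeta\qquad\text{for all }\zeta\in[-1,1]^N. \tag{11}
$$

**A feasible point of the SDP.** Let $|\zeta|=1$. If $F(\zeta)\ge4R$, apply (11) to $4R\zeta/F(\zeta)$ to obtain $F(\zeta)^2\le8R\,\zeta^\top Q\zeta$. If $F(\zeta)<4R$, then (11) gives $\zeta^\top Q\zeta\ge-2R$, so $F(\zeta)^2\le16R^2\le8R(\zeta^\top Q\zeta+4R)$. By homogeneity, for all $\zeta\in\mathbb R^N$,

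$$
\|Z\zeta\|^2\le\zeta^\top W\zeta,\qquad W=\frac{32R}{m^2}(Q+4RI).
$$

In particular, $W\succeq0$. The matrix $Z$ is onto, so its pseudoinverse satisfies $ZZ^+=I$, and $M=(Z^+)^\top WZ^+$ belongs to $\mathcal M$. Since $Z^+Z$ is an orthogonal projection,

$$
d\gamma^2\le\operatorname{tr}(MZZ^\top)=\operatorname{tr}(WZ^+Z)\le\operatorname{tr}W\le\frac{32R}{m^2}(mR+4NR)\le\frac{96R^2}m.
$$

With (9), this gives $R^2\ge\gamma^2T/3456\ge\gamma^2T/60^2$. ∎

### A.4 Proof of Lemma 4.1

*Proof.* For $\Sigma\succeq0$, let

$$
\varphi(\Sigma)=\sup\Big\{\sum_i\|y_i\|^2:\ \sum_iy_iy_i^\top=\Sigma\Big\}.
$$

Clearly $0\le\varphi\le\mathrm{SDP}$. The function $\varphi$ is superadditive and positively homogeneous, so it is concave and monotone. At $\Sigma\succ0$ it has a supergradient $M$. Homogeneity implies $\varphi(\Sigma)=\operatorname{tr}(M\Sigma)$ and $\varphi(\Sigma')\le\operatorname{tr}(M\Sigma')$ for all $\Sigma'\succeq0$. Taking $\Sigma'=yy^\top$ shows that $M\in\mathcal M$. Therefore $\varphi(\Sigma)=\mathrm{SDP}(\Sigma)$, and $M$ attains the infimum.

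Definition (2) says that $C(K)$ is the supremum of $\sqrt{\varphi(\Sigma)}/\mathbb E\|\Sigma^{1/2}h\|$ over nonzero $\Sigma\succeq0$. The numerator is monotone and the denominator is continuous, so we may restrict to $\Sigma\succ0$.

A single vector in (2) gives $C(K)\ge\sqrt{\pi/2}$. For the Euclidean norm, diagonalizing $\Sigma$ and using concavity of the square root gives $\mathbb E|\Sigma^{1/2}h|\ge\sqrt{2\operatorname{tr}(\Sigma)/\pi}$, so the constant is $\sqrt{\pi/2}$. By John's theorem, every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of a Euclidean norm. Hence $C(K)\le\sqrt{\pi d/2}$. ∎

### A.5 Proof of Theorem 4.2

*Proof.* Take $z_i$, $Z$ and $m$ as in Appendix A.3, and write $C=C(K)$. Let $M$ attain $\Lambda^2:=\mathrm{SDP}(ZZ^\top)\ge d\gamma^2$. Listing each $z_i$ exactly $m$ times and padding with zeros shows that

$$
\mathrm{Rad}_T\ge\sqrt m\;\mathbb E\Big\|\sum_i\xi_iz_i\Big\|,
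$$

where the $\xi_i$ are independent normalized sums of $m$ signs. Couple each $\xi_i$ with $h_i$ by fact 2, independently over $i$. The differences are independent and centered, and $\|y\|^2\le y^\top My$. Therefore

$$
\mathbb E\Big\|\sum_i(\xi_i-h_i)z_i\Big\|\le\frac{2.5}{\sqrt m}\Big(\sum_iz_i^\top Mz_i\Big)^{1/2}=\frac{2.5\Lambda}{\sqrt m}\le\frac\Lambda{2C}.
$$

The last step uses $m\ge40d\ge25C^2$, from Lemma 4.1. The same lemma gives $\mathbb E\|\sum_ih_iz_i\|\ge\Lambda/C$. By the triangle inequality and (9),

$$
\mathrm{Rad}_T\ge\frac{\sqrt m\,\Lambda}{2C}\ge\frac{\gamma\sqrt T}{12C}.\qquad∎
$$

### A.6 Proof of Lemma 5.2

*Proof.* Fix $r$, write $D=D_r$, and draw the isometry $U_r$ uniformly at random. For a unit vector $\theta\in E_r$, the vector $y=\sqrt D\,U_r^\top\theta$ is uniform on the sphere of radius $\sqrt D$. Let $b_\theta$ be its projection onto $[-\lambda,\lambda]^D$, and let $e_\theta=y-b_\theta$. For $\theta\in\mathcal A_{r,s}$, fact 3 gives

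$$
\mathbb E|e_\theta|^2=D\int_0^\infty2u\Pr(|y_1|>\lambda+u)\,du\le4De^{-\lambda^2/2}=\frac{4D}{B^2}\le4\cdot2^s.
$$

The distance $|e_\theta|$ is a 1-Lipschitz function of $y$. Using fact 3 again,

$$
\Pr\big(|e_\theta|>(2+u)2^{s/2}\big)\le2e^{-cu^22^s}.
$$

For a sufficiently large absolute constant $u$, we have $\sum_{s\ge0}4^{2^s}\cdot2e^{-cu^22^s}<1$. A union bound over $s$ and $\theta$ proves the lemma with $c_1=2+u$. ∎

### A.7 Proof of Theorem 5.3

Call a sequence $g_t\in G$ *predictable* if $g_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$. The next lemma is the sequential Rademacher bound of Rakhlin et al. (2015). We include a short proof for linear losses.

**Lemma A.1.** *$V_T(K,G)\le2\sup\mathbb E\|\sum_{t\le T}\varepsilon_tg_t\|$, where the supremum is over predictable sequences in $G$.*

*Proof.* Let $\Phi_t(S)=\sup\mathbb E\|S+2\sum_{s=t+1}^T\varepsilon_sg_s\|$, with the supremum over predictable sequences. This function is convex and 1-Lipschitz for $\|\cdot\|$, so its subgradients lie in $K$. In round $t$, write $S=S_{t-1}$ and play $x_t$ with $-x_t\in\partial\Phi_t(S)$. For every $g\in G$,

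$$
\Phi_t(S)+2\langle g,x_t\rangle\le\Phi_t(S-2g),\qquad2\Phi_t(S+g)\le\Phi_t(S)+\Phi_t(S+2g).
$$

Adding the two inequalities gives

$$
\langle g,x_t\rangle+\Phi_t(S+g)\le\tfrac12\big(\Phi_t(S+2g)+\Phi_t(S-2g)\big)\le\Phi_{t-1}(S).
$$

Since $\Phi_T=\|\cdot\|$, summing over $t$ bounds the regret by $\Phi_0(0)$. ∎

*Proof of Theorem 5.3.* The bound on $\gamma$ was shown after (7). Fix a predictable sequence $g_t=\sum_r\sqrt{D_r}\,U_rv_{t,r}$ in $G^\star$, and write

$$
Y_r=\sum_t\varepsilon_tv_{t,r},\qquad S=\sum_t\varepsilon_tg_t=\sum_r\sqrt{D_r}\,U_rY_r.
$$

We have $1\le\lambda\le\sqrt{8\log2C}$. By Lemma A.1, it suffices to prove $\mathbb E\|S\|=O(\lambda\sqrt T)$.

**Step 1: the ellipsoid.** Let $\bar a_r=a_{B^{r-1}}$ be the largest semiaxis in block $r$. The intervals $(B^{r-2},B^{r-1}]$ are disjoint. The $r$-th interval contains at least $B^{r-1}/2$ indices $i\in[d]$, all with $a_i\ge\bar a_r$. By (6),

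$$
\sum_rB^r\bar a_r^2\le2B\sum_ia_i^2\le2B^2. \tag{12}
$$

Every $x\in K$ satisfies $\sum_r|\Pi_rx|^2/\bar a_r^2\le1$. Cauchy–Schwarz therefore gives, for all numbers $w_r\ge0$,

$$
\sum_rB^{r/2}|\Pi_rx|\,w_r\le\Big(\sum_rB^r\bar a_r^2w_r^2\Big)^{1/2}. \tag{13}
$$

**Step 2: the flat parts.** Define

$$
\Xi=\max_r\ \max_{s_r\le s\le kr}\ \max_{\theta\in\mathcal A_{r,s}}\frac{|\langle b_\theta,Y_r\rangle|}{\lambda\,2^{s/2}\sqrt T},
$$

with an empty maximum equal to zero. The increments of $\langle b_\theta,Y_r\rangle$ are bounded by $|b_\theta|_\infty|v_{t,r}|_1\le\lambda$. A level $s$ is assigned to block $r$ only if $s/k\le r\le s/k+2$, and so to at most three blocks. Fact 4 in dimension one and a union bound give

$$
\Pr(\Xi>u)\le6\sum_{s\ge0}4^{2^s}e^{-u^22^s/2}\le12e^{-u^2/4}\qquad(u\ge3).
$$

Thus $\mathbb E\,\Xi=O(1)$. By Lemma 5.2, if $y$ is zero or a multiple of a vector in $\mathcal A_{r,s}$, then

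$$
|\langle y,S\rangle|=\big|\langle\sqrt{D_r}\,U_r^\top y,Y_r\rangle\big|\le2^{s/2}|y|\,\big(\lambda\sqrt T\,\Xi+c_1|Y_r|\big). \tag{14}
$$

For an arbitrary $y\in E_r$, we have

$$
|\langle y,S\rangle|\le\sqrt{D_r}\,|y|\,|Y_r|\le B^{r/2}|y|\,|Y_r|. \tag{15}
$$

**Step 3: chaining within each block.** Fix $x\in K$. Let $p_s$ be a nearest point to $x$ in $\mathcal N_s$, and let $\delta_s=|x-p_s|$. By Theorem 5.1, $\sum_s2^{s/2}\delta_s\le\Gamma$. Decompose

$$
\Pi_rx=\Pi_rp_{s_r}+\sum_{s_r<s\le kr}\Pi_r(p_s-p_{s-1})+\Pi_r(x-p_{kr}).
$$

Apply (14) to the first term, which is allowed because $0\in\mathcal N_{s_r-1}$, and to each term of the sum. Apply (15) to the last term, noting that $B^{r/2}=2^{kr/2}$. We obtain

$$
|\langle\Pi_rx,S\rangle|\le\beta_r(x)\,\big(\lambda\sqrt T\,\Xi+c_1|Y_r|\big), \tag{16}
$$

where

$$
\beta_r(x)=2^{s_r/2}|\Pi_rp_{s_r}|+\sum_{s_r<s\le kr}2^{s/2}(\delta_s+\delta_{s-1})+2^{kr/2}\delta_{kr}.
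$$

We sum each of the three parts over $r$.

- The first part vanishes for $r\le2$, since $p_0=0$. For $r\ge3$, it is at most $B^{r/2-1}|\Pi_rx|+2^{s_r/2}\delta_{s_r}$, and the levels $s_r$ are distinct. By (12) and (13) with $w_r=1$, the total is at most $\sqrt2+\Gamma$.
- Each $s$ lies in at most two of the intervals $(s_r,kr]$. The second part therefore totals at most $2(1+\sqrt2)\Gamma$.
- The third part totals at most $\Gamma$.

Hence, uniformly over $x\in K$,

$$
\sum_r\beta_r(x)\le\sqrt2+7\Gamma. \tag{17}
$$

**Step 4: combining the blocks.** Call block $r$ *large* if $|Y_r|>2\lambda\sqrt T$. For the blocks that are not large, use (16) and (17). For the large blocks, use (15) with $y=\Pi_rx$, followed by (13) with $w_r=|Y_r|\mathbf 1\{r\text{ large}\}$. Maximizing over $x\in K$ gives

$$
\|S\|\le(\sqrt2+7\Gamma)(\Xi+2c_1)\lambda\sqrt T+\Big(\sum_rB^r\bar a_r^2\,|Y_r|^2\,\mathbf 1\{r\text{ large}\}\Big)^{1/2}. \tag{18}
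$$

Since $|v_{t,r}|\le|v_{t,r}|_1\le1$, integrating the tail bound in fact 4 yields

$$
\mathbb E\big[|Y_r|^2\mathbf 1\{|Y_r|>u\sqrt T\}\big]\le(2u^2+4)e^{-u^2/2}\,T\le8e^{-u^2/4}\,T.
$$

At $u=2\lambda$, the right side equals $8T/B^4$. By Jensen's inequality and (12), the last term of (18) has expectation at most $4\sqrt T/B\le2\sqrt T$. The first term has expectation $O(\lambda\sqrt T)$ by Step 2. Therefore $\mathbb E\|S\|=O(\lambda\sqrt T)$, with an absolute constant. ∎

### A.8 Proof of Proposition 6.1

*Proof of (a) and (b).* Let $R$ be the worst-case regret in (a), or $T$ times the worst-case excess risk in (b). Let $\alpha=\max_{g\in G}g^\top Ag>0$. We claim that in both cases

$$
T\|g\|-\tfrac12T^2g^\top Ag\le R\quad\text{for all }g\in G,\qquad\text{and}\qquad\tfrac16T\min\{\alpha,\kappa\}\le R. \tag{19}
$$

Assume (19), and suppose that $R<\kappa T/6$. The second inequality gives $\alpha\le6R/T$. Every $g$ with $\|g\|=2R/T$ lies in $G$, and for such $g$ the first inequality gives $g^\top Ag\ge\|g\|^2/(2R)$. By homogeneity, $2RA\in\mathcal M$. Hence $\gamma^2\le2R\alpha\le12R^2/T$, which proves the stated bounds.

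For the first inequality in (19), use the constant gradient $g$. Each step has length at most $(g^\top Ag)^{1/2}$ in the $A^{-1}$ norm, because projection is nonexpansive in that norm. Thus $\langle g,x_t\rangle\ge-(t-1)g^\top Ag$, and we sum over $t$.

For the second inequality, let $g$ attain $\alpha$. In case (b), take the function $|\langle g,x\rangle|$, with subgradient $g$ at $0$. The iterates alternate between $0$ and $-Ag$, so $R\ge\lfloor T/2\rfloor\alpha\ge T\alpha/3$.

In case (a), let $g_t=(-1)^{t-1}g$ and $\delta=\min\{1,\kappa/\alpha\}$. If $\|y\|\le1$, then $\kappa y\in G$, so $\langle y,Ag\rangle\le\alpha/\kappa$. Therefore $\pm\delta Ag\in K$. The optimality condition for (8), tested at the point $-\delta Ag_t$, reads

$$
\delta\alpha\le(1+\delta)\langle g_{t+1},x_{t+1}\rangle+\delta\langle g_t,x_t\rangle-(x_{t+1}-x_t)^\top A^{-1}x_{t+1}.
$$

Sum this over $t<T$. Since $x_1=0$, the subtracted terms add up to at least $\frac12x_T^\top A^{-1}x_T\ge0$. The cumulative loss on every prefix is at most $R$, because the sequence can be padded with zeros. Hence $(T-1)\delta\alpha\le3R$, which completes the proof of (19). ∎

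*Proof of (c).* Take $T$ vectors that attain $\mathrm{Rad}_T$, and repeat each eight times to obtain $z_1,\dots,z_{8T}$. A sum of eight signs is symmetric, with expected absolute value $35/16\ge2$. Jensen's inequality thus gives $\mathbb E\|\sum_{i\le8T}\varepsilon_iz_i\|\ge2\,\mathrm{Rad}_T$.

Draw the signs once. Let each sample be the linear function $x\mapsto\varepsilon_i\langle z_i,x\rangle$ for a uniformly random index $i\in[8T]$, and reveal the index as well. The population loss is $f(x)=\frac1{8T}\sum_i\varepsilon_i\langle z_i,x\rangle$, so

$$
\mathbb E\min_{x\in K}f(x)\le-\frac{2\,\mathrm{Rad}_T}{8T}.
$$

The set $J$ of observed indices has size at most $T$ and is independent of the signs. Given the observations, the signs outside $J$ remain uniform. Every estimator $\hat x\in K$ therefore satisfies

$$
\mathbb Ef(\hat x)\ge-\frac1{8T}\,\mathbb E\Big\|\sum_{i\in J}\varepsilon_iz_i\Big\|\ge-\frac{\mathrm{Rad}_T}{8T}.
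$$

For some choice of signs, the expected excess risk is at least $\mathrm{Rad}_T/(8T)$. Theorem 4.2 completes the proof. ∎
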